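# A Short Proof of Logarithmic Convergence for Proportional Fairness in Bi-Objective Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional fairness (PF) selects a compromise between several utilities. When two positive objectives are maximized over a finite set, a PF solution may fail to exist. Nguyen, Baiou, Nguyen and Vo showed that a binary search finds it, or proves its absence, in a logarithmic number of iterations. Their algorithm needs exact solvers for a weighted-sum problem and a weighted max-min problem, together with a separation parameter $\epsilon$ of the instance.

We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. We describe the search relative to one fixed point, the Nash bargaining point of the convex hull. One elementary lemma then suffices, and all three stopping rules are justified by observing that one slope is a weighted average of two others. The argument also yields a variant that solves only one max-min problem.

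**Keywords:** Bi-Objective Combinatorial Optimization · Proportional Fairness · Nash Bargaining Solution · Binary Search · Weighted Sum

## 1 Introduction

An outcome is proportionally fair if no alternative makes the sum of the relative changes in utility positive. This criterion is a standard one in rate control and resource allocation [1], [2]. On a compact convex set of positive utility vectors, it selects the maximizer of the product of the utilities, that is, the Nash bargaining solution [3]. On a finite set there may be no such outcome. If there is one, its utility vector is unique and still maximizes the product [4].

Nguyen, Baiou, Nguyen and Vo [5] studied this question for *Max-Max Bi-Objective Combinatorial Optimization* (Max-Max BOCO), where two positive objectives are maximized over a finite set. Their main result [5, Theorem 2] is that a binary search on the weight of a linear combination of the objectives determines the PF solution in a logarithmic number of iterations. The search uses exact solvers for two scalarized problems and a separation parameter $\epsilon$, all recalled below. The proof, which is the only one we know, rests on a characterization theorem and five lemmas. The hardest of these examines three stopping rules in turn, by describing the optimal solutions on the subintervals being discarded.

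Related searches appeared earlier. Vazirani [6], extending work of Chakrabarty, Devanur and Vazirani [7], computes the two-player Nash bargaining solution of a polytope by binary search on the same weight. His method identifies a face of the polytope at each step by further linear programs, and it does not address membership in a discrete set. Using the slope of a chord as the next weight goes back to Eisner and Severance [8] and to Aneja and Nair [9].

In this paper, we reprove the theorem of [5] without using any of its lemmas. As in [6], we view the search as aiming at the Nash point $X$ of the convex hull, which always exists. The simplification comes from writing both current solutions relative to $X$. Their chord slope is then a weighted average of the slopes of the two segments joining them to $X$. Suppose that $X$ is feasible. If these two slopes are equal, the algorithm finds $X$ at once. If they differ, none of the stopping rules can apply. We never compare two arbitrary optimal solutions or describe the optima on a subinterval. The algorithm, its two tests and the parameter $\epsilon$ are all due to [5].

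Section 2 characterizes the PF solution and proves the lemma. Section 3 states the algorithm, proves the theorem and derives the variant. Section 4 illustrates the proof on the Bi-Objective Spanning Tree Problem (BOSTP), and Section 5 concludes.

## 2 Characterization of the PF solution for Max-Max BOCO

We identify each feasible solution with its pair of objective values $Y=(P_Y,Q_Y)$. These pairs form a finite nonempty set $\mathcal S\subset\mathbb R_{>0}^2$. A point $Y\in\mathcal S$ is a *PF solution* if

$$\frac{P_Z}{P_Y}+\frac{Q_Z}{Q_Y}\le 2\qquad\forall Z\in\mathcal S. \tag{1}$$

Write $\rho(Y)=P_Y/Q_Y$. For $\alpha\ge0$, let $f_\alpha(Y)=P_Y+\alpha Q_Y$, let $\mathcal F(\alpha)$ be the problem of maximizing $f_\alpha$ over $\mathcal S$, and let $h(\alpha)$ be its optimal value. Multiplied by $P_Y$, condition (1) says exactly that $Y$ solves $\mathcal F(\rho(Y))$. This is the characterization in [5, Theorem 1].

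Fix a maximizer $X$ of the product $PQ$ over the convex hull of $\mathcal S$, and put $r=\rho(X)>0$. The point $X$ is used only in the analysis. For $Z\in\mathcal S$, the derivative of $PQ$ at $X$ in the direction $Z-X$ equals $Q_X\,(f_r(Z)-f_r(X))$ and cannot be positive. Since $X$ also lies in the hull, we have

$$f_r(X)=h(r),\qquad f_\alpha(X)\le h(\alpha)\quad\forall\alpha\ge0. \tag{2}$$

The next lemma is the usual comparison of two optimality inequalities (compare [5, Lemma 1]), with one of the two points fixed at $X$.

**Lemma 1.** *Let $\alpha\ge0$ and let $Y\ne X$ solve $\mathcal F(\alpha)$. Then $Y=X+\lambda(s,-1)$ for some real numbers $\lambda,s$, and $Y$ has one of two types:*

$$(+)\quad \lambda>0\ \text{ and }\ \alpha\le s\le r<\rho(Y),\qquad\qquad (-)\quad \lambda<0\ \text{ and }\ \rho(Y)<r\le s\le\alpha.$$

*Proof.* Put $\lambda=Q_X-Q_Y$ and $d(u)=f_u(Y)-f_u(X)=P_Y-P_X-\lambda u$. By (2), $d(\alpha)\ge0\ge d(r)$. If $\lambda=0$, then $d$ is constant, hence zero, and $Y=X$. So $\lambda\neq0$, and $d(u)=\lambda(s-u)$ with $s=(P_Y-P_X)/\lambda$.

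If $\lambda>0$, the two inequalities read $\alpha\le s\le r$. Then $P_Y\ge P_X$ and $Q_Y<Q_X$, so $\rho(Y)>r$. If $\lambda<0$, they read $r\le s\le\alpha$. Then $P_Y<P_X$ and $Q_Y>Q_X$, so $\rho(Y)<r$. □

Neither type allows $\rho(Y)=\alpha$. Together with (2), this gives, for every $Y\in\mathcal S$,

$$Y\text{ solves }\mathcal F(\alpha)\text{ and }\rho(Y)=\alpha\quad\iff\quad Y=X\text{ and }\alpha=r. \tag{3}$$

Hence a PF solution exists if and only if $X\in\mathcal S$, and in that case it is $X$.

## 3 Algorithm for determining the PF solution

### 3.1 Algorithm construction

Let $\mathcal G(\alpha)$ be the problem of maximizing over $\mathcal S$ the function

$$g_\alpha(Z)=f_\alpha(Z)-|P_Z-\alpha Q_Z|=2\min\{P_Z,\alpha Q_Z\}.$$

As in [5], we assume exact solvers for $\mathcal F$ and $\mathcal G$, which may break ties arbitrarily. They provide two tests.

- The *point test* of $Y\in\mathcal S$ checks whether $Y$ solves $\mathcal F(\rho(Y))$. By (3), it succeeds exactly when $Y=X$.
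- The *coefficient test* of $\alpha$ computes a solution $Z$ of $\mathcal G(\alpha)$ and checks whether $g_\alpha(Z)=h(\alpha)$. Any point of $\mathcal S$ satisfies $g_\alpha\le f_\alpha\le h(\alpha)$, with equality throughout exactly when it satisfies the left side of (3). So the test succeeds exactly when $X\in\mathcal S$ and $\alpha=r$, and then $Z=X$.

For $Q_U\neq Q_V$, define the *slope* $\sigma(U,V)=(P_U-P_V)/(Q_V-Q_U)$. Call $(U,V,W)$ a *supported triple* if its points solve $\mathcal F$ at three strictly increasing weights, with $P_U\ge P_V\ge P_W$ and $Q_U<Q_V<Q_W$. The algorithm receives a number $\epsilon>0$ such that every supported triple satisfies

$$\sigma(U,V)=\sigma(V,W)\quad\text{or}\quad|\sigma(U,V)-\sigma(V,W)|\ge\epsilon. \tag{4}$$

The parameter defined in [5, Eq. (5)] is the largest such number. (The inequalities on $Q$ are printed there in reverse order, a misprint, since $Q$ cannot decrease as the weight grows.) If no supported triple has two different slopes, any $\epsilon>0$ will do.

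### 3.2 Algorithm statement and proofs

Algorithm 1 is Algorithm 4 of [5], with its subroutines, in our notation. The instruction PROBE($\alpha$) computes a solution $Y$ of $\mathcal F(\alpha)$, then runs the point test of $Y$ and the coefficient test of $\alpha$. As soon as a test succeeds, the whole algorithm stops and outputs the point found. If both fail, PROBE returns $Y$.

**Algorithm 1** Determine the PF solution [5]

```
 1: A ← a solution of F(0); if A passes the point test, output A
 2: α^sup ← ρ(A) + 1
 3: B ← a solution of F(α^sup); if B passes the point test, output B
 4: SEARCH(0, A, α^sup, B)

    procedure SEARCH(a, A, b, B)
 5:   c ← σ(A, B)
 6:   if c ∈ {a, b}, output Null
 7:   C ← PROBE(c)
 8:   if C ∈ {A, B}, output Null
 9:   if b − a < ε, output Null
10:   m ← (a + b)/2;  M ← PROBE(m)
11:   if ρ(M) > m then SEARCH(m, M, b, B) else SEARCH(a, A, m, M)
```

Every output ends the run. Put $L=\max\{0,\log_2(\alpha^{sup}/\epsilon)\}$.

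**Theorem 1** ([5, Theorem 2]). *Let $\mathcal S\subset\mathbb R^2_{>0}$ be finite and nonempty, and let $\epsilon>0$ satisfy (4). Given exact solvers for $\mathcal F$ and $\mathcal G$, Algorithm 1 outputs the PF solution if it exists and Null otherwise. It calls SEARCH at most $L+2$ times, and each call solves at most four problems $\mathcal F$ and two problems $\mathcal G$.*

*Proof.* We first claim that, in every call of SEARCH, $A$ solves $\mathcal F(a)$ with type $(+)$ and $B$ solves $\mathcal F(b)$ with type $(-)$, and that $r\notin\{a,b\}$ if $X\in\mathcal S$.

A point that fails the point test differs from $X$, so Lemma 1 applies to it. The initial $A$ has type $(+)$ because $0<r$. Thus $r<\rho(A)<\alpha^{sup}$, and the initial $B$ has type $(-)$. In line 11, the condition $\rho(M)>m$ holds exactly when $M$ has type $(+)$. If $X\in\mathcal S$, then $m\ne r$ because the coefficient test of $m$ has failed. This proves the claim.

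In every call we can therefore write

$$A=X+\lambda(s,-1),\qquad B=X-\mu(t,-1),\qquad \lambda,\mu>0,\qquad a\le s\le r\le t\le b. \tag{5}$$

In particular, line 5 is well defined, and

$$c=\sigma(A,B)=\frac{\lambda s+\mu t}{\lambda+\mu}. \tag{6}$$

The call at depth $k\ge0$ has $b-a=\alpha^{sup}/2^k$, and it recurses only if this length is at least $\epsilon$. So there are at most $L+2$ calls, each with at most two probes. The tests output no point other than the PF solution. Hence the output is Null when there is no PF solution.

It remains to show that no call outputs Null when $X\in\mathcal S$. In this case $a<r<b$.

- If $s=t$, then $c=r$. Line 6 does not apply, and line 7 outputs $X$.
- If $s<t$, then $s<c<t$ by (6), so line 6 does not apply. Next, $f_c(B)=f_c(A)=f_c(X)-\lambda(c-s)<h(c)$, so line 8 does not apply. Finally, $(A,X,B)$ is a supported triple with weights $a<r<b$ and slopes $s,t$. By (4), $b-a\ge t-s\ge\epsilon$, so line 9 does not apply. □

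As noted in [5], integer objectives allow $\epsilon=1/Q_{max}^2$, where $Q_{max}$ is the largest value of $Q$. Indeed, the slopes are then fractions with denominators at most $Q_{max}$. In this case $L\le\log_2((P_{max}+1)Q_{max}^2)$, and all weights have $O(\log(2P_{max}Q_{max}))$ bits. So Algorithm 1 runs in polynomial time when the two solvers do.

The proof of the main theorem is now complete. Formulas (5) and (6) also show that all testing can be postponed to the end of the search.

**Algorithm 2** A variant with one call to $\mathcal G$

```
1: a ← 0;  A ← a solution of F(a);  b ← ρ(A) + 1;  B ← a solution of F(b)
2: while b − a ≥ ε do
3:   m ← (a + b)/2;  M ← a solution of F(m)
4:   if ρ(M) > m then (a, A) ← (m, M) else (b, B) ← (m, M)
5: R ← the positive numbers among a, b, ρ(A), ρ(B) and, if defined, σ(A, B)
6: α ← an element of R minimizing h(α)²/α
7: if the coefficient test of α succeeds, output its point; else output Null
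```

**Corollary 1.** *Under the assumptions of Theorem 1, Algorithm 2 outputs the PF solution if it exists and Null otherwise. It solves at most $L+6$ problems $\mathcal F$ and one problem $\mathcal G$.*

*Proof.* The loop runs at most $L+1$ times, and line 6 needs at most three new values of $h$. This gives the counts. If $X\notin\mathcal S$, the test fails, so suppose that $X\in\mathcal S$.

For $\alpha>0$, (2) and the inequality of arithmetic and geometric means give the standard bound

$$h(\alpha)\ge P_X+\alpha Q_X\ge2\sqrt{\alpha P_XQ_X},$$

with equality throughout exactly when $\alpha=r$. Thus $r$ is the unique minimizer of $h(\alpha)^2/\alpha$, and it suffices to show that $r\in R$.

This is clear if, after the loop, $X\in\{A,B\}$ or $r\in\{a,b\}$. Otherwise $A$ has type $(+)$ and $B$ has type $(-)$. For an updated endpoint, this follows from line 4. For an initial endpoint, it follows from $0<r<\alpha^{sup}$, which holds because the initial $A$ is either $X$ or of type $(+)$. Hence (5) holds with $a<r<b$. Since $t-s\le b-a<\epsilon$, condition (4) forces $s=t$, and (6) gives $\sigma(A,B)=r$. □

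## 4 Illustration on the BOSTP

The BOSTP asks for a spanning tree that maximizes both the total profit $P$ and the smallest edge reliability $Q$. The instance in [5, Proposition 1] has

$$\mathcal S=\{(70,9),(80,8),(74,8),(100,6),(96,6),(94,6),(90,6),(86,6)\}.$$

Algorithm 1 starts with $A=(100,6)$, $\alpha^{sup}=53/3$ and $B=(70,9)$. Here $X=(80,8)$ and $r=10$, and (5) reads

$$A=X+2\,(10,-1),\qquad B=X-(10,-1).$$

This is the case $s=t$ of the proof. The first chord slope is $c=10$, and PROBE(10) outputs $X$.

The example also shows, in the spirit of [5, Proposition 1], that the call to $\mathcal G$ in Algorithm 2 cannot be replaced by calls to $\mathcal F$. Deleting $X$ from $\mathcal S$ leaves the convex hull unchanged, so the new instance has no PF solution. A solver for $\mathcal F$ that always answers $A$ or $B$ is valid for both instances and cannot distinguish them.

## 5 Conclusion

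We have derived the correctness and the logarithmic iteration bound of the algorithm in [5] from one lemma about the Nash point of the convex hull and the averaging identity (6). Under the same assumptions, a plain bisection followed by a single max-min problem also suffices.

The proof uses the fact that, with two objectives, the weights are ordered along a line. It would be interesting to find a comparably simple exact method for three or more objectives.
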